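\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A sharp identification threshold for epidemic change-point detection in ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
Diop and Kengne (2021a) test for an epidemic change by comparing quasi-maximum likelihood estimators, with a weight matrix partly computed on two end blocks of length $u_n=o(n)$. We determine how far their null limit extends in zero-mean ARMA$(p,q)$ models with roots bounded away from the unit circle and iid innovations having four moments. Let $\rho$ be the smallest singular value of the Sylvester matrix of the two polynomials. Along any sequence of parameters that stays away from the boundary of the parameter set, the limit holds if and only if $\sqrt{u_n}\rho\to\infty$. If $\sqrt{u_n}\rho\to0$, the statistic has exact order $1/\{u_n(\rho^2+1/n)\}$, so a true null hypothesis is rejected with probability tending to one. For the value of $u_n$ used by these authors, the threshold is $(\log n)^{-5/4}$, far above the weak identification scale $n^{-1/2}$. We also prove that a score-type statistic has the same limit with no condition on $\rho$, and that it detects epidemics of length proportional to $n$ at the optimal rate $n^{-1/2}$.

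\section{Introduction}

Let $(\xi_t)_{t\in\Z}$ be iid with $\E\xi_0=0$, $\E\xi_0^2=1$ and $\E\xi_0^4<\infty$. Fix $p,q\ge1$, put $d=p+q$, and consider the equation
\begin{equation}\label{model}
X_t=\sum_{j=1}^p a_jX_{t-j}+\xi_t+\sum_{j=1}^q b_j\xi_{t-j}.
\end{equation}
The parameter $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)$ lies in a compact set $\Theta$ of causal and invertible models, specified in Section 2. Solving (\ref{model}) for the innovation gives a linear function $\varepsilon_t(\theta)$ of $X_t,X_{t-1},\dots$. The model belongs to the affine causal class of Bardet and Wintenberger (2009), with $M_\theta\equiv1$ and $f_\theta(X_{t-1},\dots)=X_t-\varepsilon_t(\theta)$. We observe $X_1,\dots,X_n$ and compare two hypotheses, in which the parameters may depend on $n$.
\begin{enumerate}
\item[H$_0$:] $(X_t)$ is the stationary solution of (\ref{model}) with parameter $\theta_n\in\Theta$.
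\item[H$_1$:] For some $t_1^*<t_2^*$ and $\theta_1^*,\theta_2^*\in\Theta$, the process $(X_t)_{t\le t_1^*}$ is the stationary solution with parameter $\theta_1^*$, $\varepsilon_t(\theta_2^*)=\xi_t$ for $t_1^*<t\le t_2^*$, and $\varepsilon_t(\theta_1^*)=\xi_t$ for $t>t_2^*$.
\end{enumerate}

Epidemic alternatives go back to Levin and Kline (1985); see Yao (1993) and Ra\v{c}kauskas and Suquet (2004) for changes in the mean. Diop and Kengne (2021a, 2021b) treat changes in the parameter of a time series. Their statistic $\wh Q_n$ is a quadratic form in differences of quasi-maximum likelihood estimators (QMLE). In the spirit of Kengne (2012), its weight matrix is built from several segments. Two of them are end blocks of length $u_n=o(n)$, which the epidemic does not reach, and this yields consistency in power. The null limit is obtained for a fixed, identified parameter.

In ARMA models, identification is lost when the two polynomials share a root. Likelihood ratios at such points were studied by Hannan (1982), Veres (1987) and Dacunha-Castelle and Gassiat (1999). Wald procedures are known to be unreliable near unidentified points (Dufour (1997)). The work closest to ours is Andrews and Cheng (2012). For ARMA$(1,1)$, they obtain the limit law of the QMLE and of the $t$ statistic along drifting parameters, and standard inference is restored as soon as $\sqrt n|a_1+b_1|\to\infty$. Score tests that resist weak identification are studied by Andrews and Mikusheva (2015). Parameter stability under weak identification is considered, in moment condition models, by Caner (2011) and Magnusson and Mavroeidis (2014).

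We show that the boundary for $\wh Q_n$ is set by $u_n$ and not by $n$. Let $\rho(\theta)$ be the smallest singular value of the Sylvester matrix, which vanishes exactly when there is a common root. For all orders $p,q\ge1$, and null parameters that stay in a compact subset of the interior of $\Theta$, we prove the following.
\begin{itemize}
\item The null limit of Diop and Kengne holds if and only if $\sqrt{u_n}\rho(\theta_n)\to\infty$. If $\sqrt{u_n}\rho(\theta_n)\to0$, then $\wh Q_n$ diverges, at a rate that we determine. This covers identified models whose parameter is estimated almost at the rate $n^{-1/2}$.
\item Nonrandom critical values that repair the level at one model with a common root leave no power against changes of size $o(u_n^{-1/2})$ from a fixed identified model.
\item A score-type statistic, which needs a single QMLE, has the tabulated limit with no identification condition. It is equivalent to $\wh Q_n$ wherever $\wh Q_n$ is valid, and it has the optimal detection rate for epidemics of length proportional to $n$.
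\end{itemize}
The main tool is the joint limit law of the QMLE and its sandwich matrix along parameter sequences in which any number of roots may cancel, at different speeds (Lemmas \ref{lem:structure}--\ref{lem:qmle}). We know of no earlier version of this law for general $(p,q)$. Theorem 3.1 of Diop and Kengne (2021a) assumes identifiability and is not contradicted: our results say how far it can be made uniform.

Section 2 fixes the setting and Section 3 states the results. Section 4 gives examples, and Section 5 contains the proofs.

\section{Assumptions and QMLE}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $'$ is transposition, $\|Y\|_4=(\E Y^4)^{1/4}$, and $\Rightarrow$ is convergence in distribution.
\item $T_{k,l}=\{k,\dots,l\}$. The letter $T$ denotes a segment of $T_{1,n}$, and $|T|$ is its length.
\item $\cP_j$ is the space of real polynomials in $x$ of degree less than $j$, identified with $\R^j$; $\cP_0=\{0\}$.
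\item A proper rational function with poles in the open unit disc is expanded as $\chi=\sum_{j\ge0}\chi_jx^{-j}$. It acts as the filter $(\chi Y)_t=\sum_j\chi_jY_{t-j}$. We put $\ip{\chi}{\tilde\chi}=\sum_j\chi_j\tilde\chi_j$ and $\|\chi\|^2=\ip\chi\chi$.
\end{itemize}
Define the monic polynomials
\[
A_\theta(x)=x^p-\sum_{j=1}^pa_jx^{p-j},\qquad B_\theta(x)=x^q+\sum_{j=1}^qb_jx^{q-j}.
\]
Throughout, $r\in(0,1)$ is fixed and
\[
\Theta=\{\theta\in\R^d:\ \text{all roots of }A_\theta B_\theta\text{ have modulus at most }r\}.
\]
The interior $\Theta^\circ$ is described by the strict inequality.

\medskip\noindent{\bf Assumption K}: {\em The parameters $\theta_n$ lie in a fixed compact subset of $\Theta^\circ$.}

\medskip\noindent{\bf Assumption B}: {\em $t_i^*=[n\tau_i^*]$ for $i=1,2$, with fixed $0<\tau_1^*<\tau_2^*<1$.}

\medskip
For $h\in\R^d$, the polynomials $\dot A_h=A_{\theta+h}-A_\theta$ and $\dot B_h=B_{\theta+h}-B_\theta$ do not depend on $\theta$. The Sylvester map $S_\theta:\R^d\to\cP_d$ and its smallest singular value are
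\[
S_\theta h=\dot A_hB_\theta-A_\theta\dot B_h,\qquad \rho(\theta)=\min_{\|h\|=1}\|S_\theta h\|.
\]
Thus $\rho(\theta)>0$ if and only if $A_\theta$ and $B_\theta$ are coprime. The size of a change is measured by
\[
\delta(\theta,\tilde\theta)=\|A_{\tilde\theta}B_\theta-A_\theta B_{\tilde\theta}\|=\|S_\theta(\tilde\theta-\theta)\|,
\]
which vanishes exactly when $\theta$ and $\tilde\theta$ define the same process.

We have $\varepsilon_t(\theta)=(\pi_\theta X)_t$ with $\pi_\theta=x^qA_\theta/(x^pB_\theta)$. For $t\in\Z$, let $\wh\varepsilon_t(\theta)$ be the same quantity with $X_0,X_{-1},\dots$ replaced by zero, and let $\wh q_t=\wh\varepsilon_t^{\,2}$. The Gaussian QMLE $\wh\theta(T)$ is any measurable minimizer of $\sum_{t\in T}\wh q_t(\theta)$ over $\Theta$. With derivatives taken at $\wh\theta(T)$, put
\[
\wh F(T)=\frac1{|T|}\sum_{t\in T}\frac{\partial^2\wh q_t}{\partial\theta\,\partial\theta'},\qquad
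\wh G(T)=\frac1{|T|}\sum_{t\in T}\frac{\partial\wh q_t}{\partial\theta}\frac{\partial\wh q_t}{\partial\theta'},\qquad
\wh\Omega(T)=\wh F(T)\wh G(T)^{-1}\wh F(T),
\]
where $\wh\Omega(T)=0$ if $\wh G(T)$ is singular.

\section{Test statistics and asymptotic results}

Let $u_n,v_n\to\infty$ be integers with $u_n+v_n=o(n)$. Let $\mathcal T_n$ be the set of integer pairs with $k_1\ge v_n$, $k_2-k_1\ge v_n$ and $k_2\le n-v_n$. The statistic of Diop and Kengne (2021a) is
\[
\wh Q_n=\max_{(k_1,k_2)\in\mathcal T_n}C_{n,k_1,k_2}'\,\wh\Sigma(u_n)\,C_{n,k_1,k_2},
\]
where
\begin{align*}
C_{n,k_1,k_2}&=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\wh\theta(T_{k_1+1,k_2})-k_1\wh\theta(T_{1,k_1})-(n-k_2)\wh\theta(T_{k_2+1,n})\Big],\\
\wh\Sigma(u_n)&=\tfrac13\big[\wh\Omega(T_{1,u_n})+\wh\Omega(T_{u_n+1,n-u_n})+\wh\Omega(T_{n-u_n+1,n})\big].
\end{align*}
It is compared with the $(1-\alpha)$-quantile $c_{d,\alpha}$ of
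\[
\cW_d=\sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_2)-W_d(\tau_1)\|^2,
\]
where $W_d$ is a standard Brownian bridge in $\R^d$.

\begin{thm}\label{th1}
Assume H$_0$ and {\bf K}, and write $\rho_n=\rho(\theta_n)$.
\begin{enumerate}
\item[(i)] $\wh Q_n\Rightarrow\cW_d$ if and only if $\sqrt{u_n}\,\rho_n\to\infty$.
\item[(ii)] Suppose that $\sqrt{u_n}\,\rho_n\to0$, so that $\lambda_n:=\{u_n(\rho_n^2+1/n)\}^{-1}\to\infty$. Then
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\PP\big(L^{-1}\lambda_n\le\wh Q_n\le L\lambda_n\big)=1 .
\]
In particular, $\PP(\wh Q_n>c_{d,\alpha})\to1$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{thm}

The mechanism is as follows. In the weakest direction, the information is of order $\rho_n^2$. A model fitted to $u_n$ observations does not see a cancellation finer than $u_n^{-1/2}$, and it reports an information of order $1/u_n$ in that direction. The fluctuations of the long-segment estimators are then given far too much weight.

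Raising the critical value restores the level only at a high cost in power.

\begin{cor}\label{cor}
Let $c_n$ be nonrandom. Suppose that $\limsup\PP(\wh Q_n>c_n)<1$ under H$_0$ for one fixed parameter $\theta\in\Theta^\circ$ with $\rho(\theta)=0$. Then $\liminf c_nu_n/n>0$. Moreover, $\PP(\wh Q_n>c_n)\to0$ under H$_1$ whenever $\theta_1^*\in\Theta^\circ$ is fixed, $\rho(\theta_1^*)>0$ and $\|\theta_2^*-\theta_1^*\|=o(u_n^{-1/2})$.
\end{cor}

This loss is not inherent in the testing problem. For $0\le i<d$, define
\[
e_{\theta,i}=\frac{x^i}{A_\theta B_\theta},\qquad
\eta_t(\theta)=\Big(\wh\varepsilon_t(\theta)\,\big(e_{\theta,i}\,\wh\varepsilon(\theta)\big)_t\Big)_{0\le i<d}.
\]
Let $\wh\eta_t=\eta_t(\wh\theta(T_{1,n}))$, $\bar\eta=n^{-1}\sum_{t=1}^n\wh\eta_t$ and $\wh J=n^{-1}\sum_{t=1}^n\wh\eta_t\wh\eta_t'$. Set
\begin{equation}\label{Rn}
\wh R_n=\max_{(k_1,k_2)\in\mathcal T_n}\frac1n\Big\|\wh J^{-1/2}\sum_{t=k_1+1}^{k_2}(\wh\eta_t-\bar\eta)\Big\|^2+\sqrt n\,\|\wh J^{-1/2}\bar\eta\|^2,
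\end{equation}
with $\wh R_n=\infty$ if $\wh J$ is singular.

Since $\partial\wh q_t/\partial\theta=2S_\theta'\eta_t(\theta)$, the first term is an epidemic version of the score CUSUM of Hjort and Koning (2002), Berkes {\it et al.} (2004) and Gombay (2008). It is written in the coordinates given by the duality between ARMA$(p,q)$ and AR$(p+q)$ models (McLeod (1984)). The second term is a power enhancement in the sense of Fan {\it et al.} (2015), and it vanishes when the QMLE is interior and has no common root. What is new is that the following theorem needs no identifiability.

\begin{thm}\label{th2}
\begin{enumerate}
\item[(i)] Under H$_0$ and {\bf K}, $\wh R_n\Rightarrow\cW_d$. If in addition $\sqrt{u_n}\rho(\theta_n)\to\infty$, then $\wh R_n-\wh Q_n=o_P(1)$.
\item[(ii)] Under H$_1$ and {\bf B}, if $\sqrt n\,\delta(\theta_1^*,\theta_2^*)\to\infty$, then $\wh R_n\to\infty$ in probability.
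\item[(iii)] If $\xi_0$ is Gaussian and $\sqrt n\,\delta(\theta_1^*,\theta_2^*)\to0$, then the total variation distance between the laws of the sample under H$_1$ and under H$_0$ with $\theta_n=\theta_1^*$ tends to zero.
\end{enumerate}
\end{thm}

Hence the test $(\wh R_n>c_{d,\alpha})$ has asymptotic level $\alpha$ uniformly on compact subsets of $\Theta^\circ$. Part (iii) is the usual two-point bound, and shows that the rate in (ii) cannot be improved.

\section{Some examples}

In this section $u_n=[(\log n)^{5/2}]$, as in the numerical study of Diop and Kengne (2021a).

\subsection{ARMA(1,1) processes}

Here $\Theta=[-r,r]^2$ and $|\det S_\theta|=|a_1+b_1|$, so $\rho(\theta)\asymp|a_1+b_1|$. Take $r<1/3$. Then the contraction and Lipschitz conditions of Diop and Kengne hold on $\Theta$. Their Section 4.1 states that the identifiability assumptions Id and Var also hold whenever the noise is nondegenerate. This requires $a_1+b_1\ne0$, and Theorem \ref{th1} shows that the exception matters.
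\begin{enumerate}
\item[(i)] For iid observations ($a_1=b_1=0$), $\wh Q_n$ has order $n/(\log n)^{5/2}$.
\item[(ii)] For $a_1=(\log n)^{-2}$ and $b_1=0$, the model satisfies all their assumptions for each large $n$. By Lemma \ref{lem:basic}, the error of the QMLE is $O_P((\log n)^2/\sqrt n)$. Nevertheless $\wh Q_n$ has order $(\log n)^{3/2}$.
\end{enumerate}
In both cases an epidemic is reported with probability tending to one. For $n=10^6$, the scale $u_n^{-1/2}$ is about $0.038$, against $n^{-1/2}=0.001$.

\subsection{Overfitted orders}

Suppose that the data follow an ARMA$(p_0,q_0)$ model with roots of modulus less than $r$, and that the test is run with $p>p_0$ and $q>q_0$. We may take $a_p=b_q=0$, so that $0$ is a common root. Then $\wh Q_n$ has order $n/u_n$, while $\wh R_n$ keeps its limit. This matters when the test is applied with several pairs of orders before one is selected. Pure autoregressions, such as the one finally retained for the data in Diop and Kengne (2021a), have no cancellation. Models with an intercept and GARCH models are not treated here.

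\section{Proofs of the main results}

Fix $s\in(r,1)$. The letter $c$ denotes a positive constant that depends only on $p,q,r,s$ and $\E\xi_0^4$. All assertions can be checked along subsequences, which we extract without relabelling. Under H$_0$ and {\bf K} we therefore assume $\theta_n\to\theta_0\in\Theta^\circ$. We write $A_n,B_n,S_n$ for the objects attached to $\theta_n$, and $A_0,B_0$ for those attached to $\theta_0$.

\subsection{Preliminary lemmas}

Put $|\chi|_s=\sup_js^{-j}|\chi_j|$. Let $\chi=P/Q$ be proper, with $Q$ monic of degree at most $4d$ and roots of modulus at most $r$. Parseval's formula on $|x|=1$ and Cauchy's formula on $|x|=s$ give
\begin{equation}\label{norms}
\|\chi\|\asymp|\chi|_s\asymp\|P\|,
\end{equation}
with uniform constants. Cauchy's formula also shows that $(P,Q)\mapsto P/Q$ is smooth for $|\cdot|_s$ as long as the roots of $Q$ have modulus less than $s$. For polynomials of bounded degree, $\|P\tilde P\|\asymp\|P\|\|\tilde P\|$ by compactness.

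Let $\mathbb H$ be the space of sequences $z=(z_j)_{j\ge1}$ with $|z|_*=\sum_js^j|z_j|<\infty$. For strictly proper $\chi$ we have $|\ip z\chi|\le|z|_*|\chi|_s$. Let $J(\theta)$ be the Gram matrix of the $e_{\theta,i}$. It is continuous and positive definite on $\Theta$.

In this subsection H$_0$ and {\bf K} hold. Define
\[
\zeta_t=\wh\varepsilon_t(\theta_n),\qquad \phi_\theta=\frac{\pi_\theta}{\pi_{\theta_n}}-1=\frac{S_n(\theta-\theta_n)}{A_nB_\theta},
\]
\[
\gamma_T(\chi,\tilde\chi)=\sum_{t\in T}\big\{(\chi\zeta)_t(\tilde\chi\zeta)_t-\ip\chi{\tilde\chi}\big\},\qquad
\Gamma_T=\sum_{i,j\ge0}s^{i+j}|\gamma_T(x^{-i},x^{-j})|.
\]
Then $|\gamma_T(\chi,\tilde\chi)|\le\Gamma_T|\chi|_s|\tilde\chi|_s$. The filter $\phi_\theta$ is strictly proper and $\wh\varepsilon(\theta)=(1+\phi_\theta)\zeta$, so
\begin{equation}\label{contrast}
\sum_{t\in T}\{\wh q_t(\theta)-\wh q_t(\theta_n)\}=|T|\,\|\phi_\theta\|^2+2\gamma_T(1,\phi_\theta)+\gamma_T(\phi_\theta,\phi_\theta).
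\end{equation}
The directional derivatives of $\phi_\theta$ are
\begin{equation}\label{deriv}
\partial_h\phi_\theta=\frac{S_nh}{A_nB_\theta}-\frac{\dot B_h}{B_\theta}\phi_\theta,\qquad
\partial_h\partial_{\tilde h}\phi_\theta=-\frac{\dot B_h}{B_\theta}\partial_{\tilde h}\phi_\theta-\frac{\dot B_{\tilde h}}{B_\theta}\partial_h\phi_\theta .
\end{equation}
Finally, let $Z^T=(|T|^{-1/2}\gamma_T(1,x^{-j}))_{j\ge1}$, and let $Z$ be a sequence of iid $\mathcal N(0,1)$ variables.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\E\Gamma_T\le c\sqrt{|T|}$ and $\E\max_T\Gamma_T\le c\sqrt n$. If $\epsilon_n\to0$, then $\max_{|T|\le\epsilon_nn}\Gamma_T=o_P(\sqrt n)$.
\item[(ii)] For every $T$, $\ |T|\,\|S_n(\wh\theta(T)-\theta_n)\|\le c\,\Gamma_T$.
\item[(iii)] For nonrandom $T$ with $|T|\to\infty$, uniformly over filters with $|\chi^{(l)}|_s\le1$,
\[
\frac1{|T|}\sum_{t\in T}\prod_{l=1}^4(\chi^{(l)}\zeta)_t=\E\prod_{l=1}^4(\chi^{(l)}\xi)_0+o_P(1).
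\]
\item[(iv)] For such $T$, $Z^T\Rightarrow Z$ in $\mathbb H$. For finitely many such segments, the limits along a subsequence are jointly Gaussian. The cross-covariance for $T$ and $\tilde T$ is $\lim|T\cap\tilde T|/(|T||\tilde T|)^{1/2}$ times the identity. The processes $\tau\mapsto n^{-1/2}\gamma_{T_{1,[n\tau]}}(1,x^{-j})$, $j\ge1$, converge jointly to independent Brownian motions.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|\zeta_t-\xi_t\|_4\le cs^{\max(t,0)}$. Replacing $\zeta$ by $\xi$ therefore changes all the $\gamma_T(x^{-i},x^{-j})$ by at most a variable that does not depend on $T$ and has mean at most $c(1+i+j)$. For fixed $i,j$, the variables $\xi_{t-i}\xi_{t-j}-\mathbf 1_{i=j}$ are stationary ergodic martingale differences, with variance at most $\E\xi_0^4$. Doob's inequality and the martingale central limit theorem, with its functional form (Billingsley (1968)), give (i) and (iv) for finitely many coordinates. The geometric weights control the remaining coordinates in $L^1$. In the same way, (iii) follows from the $L^1$ ergodic theorem for each product of four lagged innovations.

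For (ii), note that (\ref{contrast}) is nonpositive at $\wh\theta(T)$. With $\phi=\phi_{\wh\theta(T)}$, (\ref{norms}) gives $|T|\|\phi\|^2\le c\Gamma_T(\|\phi\|+\|\phi\|^2)$. Since $\|\phi\|\le c$, we get $|T|\|\phi\|\le c\Gamma_T$, and we apply (\ref{norms}) again.
\end{proof}

The next lemma classifies the ways in which $S_n$ can degenerate at the resolution of $m=m_n\to\infty$ observations. Consider the $d$-dimensional subspaces
\[
\cG_n=\{(h,\sqrt m\,S_nh):h\in\R^d\}\subset\R^d\times\cP_d .
\]
Along a subsequence, their orthogonal projectors converge to that of a $d$-dimensional subspace $\cG$. The limit is unchanged if $m$ is replaced by an equivalent sequence.

\begin{lem}\label{lem:structure}
There are a monic common divisor $U_0$ of $A_0$ and $B_0$, of degree $\nu\ge0$, and a polynomial $g\in\cP_\nu$, such that
\[
\iota(D,P)=(h_D,\ Dg+U_0P)
\]
is a linear bijection from $\cP_\nu\times\cP_{d-\nu}$ onto $\cG$. Here $h_D$ is defined by $\dot A_{h_D}=DA_0/U_0$ and $\dot B_{h_D}=DB_0/U_0$. Moreover, $\nu=0$ if and only if $\sqrt m\rho_n\to\infty$.
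\end{lem}

\begin{proof}
Let $V$ be the projection of $\cG$ on $\R^d$, and let $\nu=\dim V$. Then $\mathcal N=\{N:(0,N)\in\cG\}$ has dimension $d-\nu$. We have $\nu\ge1$ exactly when $\sqrt mS_nh_n$ is bounded along a subsequence for some unit vectors $h_n$. This proves the last assertion. If $\nu=0$, take $U_0=1$ and $g=0$.

Let $\nu\ge1$. For $h\in V$ we have $S_{\theta_0}h=0$, so $K_h:=\dot B_h/B_0=\dot A_h/A_0$. This function is strictly proper, and $h\mapsto K_h$ is linear and injective. Let $U_0$ be the monic least common multiple of the reduced denominators of the $K_h$. It divides $A_0$ and $B_0$, and $\deg U_0\ge\nu$ by injectivity.

Multiply the identity
\[
\dot B_{\tilde h}\,S_nh-\dot B_h\,S_n\tilde h=B_n\,(\dot A_h\dot B_{\tilde h}-\dot A_{\tilde h}\dot B_h)
\]
by $\sqrt m$ and pass to the limit. The remainder in division by a monic polynomial is continuous, so
\begin{equation}\label{div}
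K_{\tilde h}N-K_h\tilde N\ \text{ is a polynomial for all }(h,N),(\tilde h,\tilde N)\in\cG .
\end{equation}
Taking $h=0$ shows that $U_0$ divides every element of $\mathcal N$. Hence $d-\nu\le d-\deg U_0$. It follows that $\deg U_0=\nu$, $\mathcal N=U_0\cP_{d-\nu}$ and $V=\{h_D:D\in\cP_\nu\}$, with $K_{h_D}=D/U_0$.

Choose $(\tilde h,g)\in\cG$ with $K_{\tilde h}=1/U_0$. After subtracting an element of $\mathcal N$, we may assume $g\in\cP_\nu$. By (\ref{div}), $U_0$ divides $N-Dg$ whenever $(h_D,N)\in\cG$. Since $2\nu\le d$, the quotient lies in $\cP_{d-\nu}$. Thus $\cG$ is contained in the range of $\iota$, and we conclude by comparing dimensions.
\end{proof}

We now describe the limit of the estimation problem. Let $\cU$ be the compact set of monic real polynomials of degree $\nu$ with roots of modulus at most $r$. Put
\[
H=\frac{A_0B_0}{U_0^2},\qquad \mu=\frac g{HU_0},\qquad E_U=\Big\{\frac P{HU}:P\in\cP_{d-\nu}\Big\},\qquad \mathcal M=\bigcup_{U\in\cU}E_U .
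\]
As $\deg HU=d-\nu$, the space $E_U$ consists of all strictly proper rational functions whose denominator divides $HU$. For $\psi\in\mathcal M$ define
\[
\Lambda(\psi)=2\ip Z{\mu+\psi}+\|\mu+\psi\|^2 .
\]
Given a minimizer $\wh\psi=\wh P/(H\wh U)$, let $\mathcal L=Z+\mu+\wh\psi\in\mathbb H$. For $w=(D,P)\in\cP_\nu\times\cP_{d-\nu}$, put
\[
\kappa_w=\frac D{\wh U},\qquad \beta_w=\frac P{H\wh U}-\kappa_w\wh\psi,
\]
\[
\mathsf F(w,\tilde w)=\ip{\beta_w}{\beta_{\tilde w}}-\ip{\mathcal L}{\kappa_w\beta_{\tilde w}+\kappa_{\tilde w}\beta_w},\qquad
\sigma(w)=\sup_{\tilde w\ne0}\frac{\mathsf F(w,\tilde w)^2}{\|\beta_{\tilde w}\|^2}.
\]

\begin{lem}\label{lem:limit}
\begin{enumerate}
\item[(i)] Almost surely there is a unique minimizing pair $(\wh U,\wh P)$, and it is coprime. Hence $w\mapsto\beta_w$ is injective and $\sigma$ is a nonnegative quadratic form.
\item[(ii)] If $\nu\ge1$, then $\wh U$ is not almost surely constant.
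\item[(iii)] For each nonrandom $w=(D,P)$ with $D\ne0$, $\sigma(w)>0$ almost surely.
\item[(iv)] For each such $w$ and every $L$, $\PP(\sigma(w)>L)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A minimizer exists by (\ref{norms}) and the compactness of $\cU$. Lemma 2.6 of Kim and Pollard (1990) states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely does not attain its supremum at two points. Applied to $-\Lambda$ on $(\mathcal M,|\cdot|_s)$, it shows that $\wh\psi$ is unique. Also, $\wh\psi$ minimizes $\Lambda$ on every linear space $E_U$ that contains it, so
\begin{equation}\label{foc}
\ip{\mathcal L}\chi=0\quad\text{for all }\chi\in E_U,\text{ whenever }U\in\cU\text{ and }\wh\psi\in E_U .
\end{equation}

For coprimality we adapt the classical argument that best $L^2$ rational approximants have full degree (see Baratchart (1986)). Suppose that $\wh U=U_1U_2$, where $U_2$ is monic of degree $j\ge1$ and divides $\wh P$. For $z\in[-r,r]$, the space $E_{U_1(x-z)^j}$ contains both $\wh\psi$ and $1/(x-z)$. By (\ref{foc}), $\sum_i\mathcal L_iz^{i-1}=0$ on $[-r,r]$. Thus $Z_i=-\mu_i-\wh\psi_i\to0$, which has probability zero.

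So $\wh P/\wh U$ is the reduced form of $H\wh\psi$, and the pair is unique. If $\beta_w=0$, then $P\wh U=D\wh P$. Hence $\wh U$ divides $D$, which forces $D=0$ and $P=0$.

\smallskip
(ii) Fix $U\in\cU$ and choose another $\tilde U\in\cU$, so that $E_{\tilde U}\not\subset E_U$. On $E_U+E_{\tilde U}$, the functional $\ip{Z+\mu}\cdot$ is represented by a nondegenerate Gaussian vector $Y$. Up to a common additive term, the minima of $\Lambda$ on the two spaces are $-\|\Pi_UY\|^2$ and $-\|\Pi_{\tilde U}Y\|^2$, where $\Pi$ denotes orthogonal projection. The set $\{y:\|\Pi_{\tilde U}y\|>\|\Pi_Uy\|\}$ is open and nonempty. Hence $\PP(\wh U=U)<1$.

\smallskip
(iii) We show that $\sigma(w)=0$ imposes more independent equations on $Z$ than there are unknowns. If $\sigma(w)=0$, then the pair $(\wh U,\wh P)$ solves
\begin{equation}\label{system}
\ip{\mathcal L}{x^i/(H\wh U)}=0,\quad \mathsf F(w,(0,x^i))=0\quad(0\le i<d-\nu),\qquad \mathsf F(w,(1,0))=0 .
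\end{equation}
The polynomial $D$ has finitely many monic divisors. Fix one, $U_1$, of degree $j<\nu$. In (\ref{system}), replace $(\wh U,\wh P)$ everywhere by a nonrandom pair $(U,P^*)$. Here $U=U_1U_2$ is monic of degree $\nu$ with roots of modulus less than $s$, and $P^*\in\cP_{d-\nu}$. The unknown $y=(U_2,P^*)$ ranges over an open subset of $\R^{d-j}$. Each equation reads $\ip Z{\chi^{(l)}(y)}=m_l(y)$, with $\chi^{(l)}$ and $m_l$ smooth and nonrandom. The filters $\chi^{(l)}(y)$ are
\[
\frac{Ux^i}{HU^2},\quad\frac{Dx^i}{HU^2}\quad(0\le i<d-\nu),\qquad\text{and}\qquad\frac{PU-2DP^*}{HU^3}.
\]

Call $y$ regular if $\gcd(U,D)=U_1$ and $\gcd(U,P^*)=1$. At a regular point, the solutions of $UP_1=DP_2$ in $\cP_{d-\nu}^2$ are $(P_1,P_2)=(RD/U_1,RU_2)$ with $R\in\cP_{d-2\nu+j}$. The first two families therefore span a space of dimension
\[
2(d-\nu)-(d-2\nu+j)=d-j .
\]
The last filter is outside this space, because $U$ does not divide $DP^*$. So $d-j+1$ of the filters are linearly independent. Their Gram determinant is bounded below on a neighbourhood of $y$.

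We now use Bulinskaya's lemma (Aza\"is and Wschebor (2009), Proposition 6.11): a random field from an open subset of $\R^a$ to $\R^{a+1}$, with $C^1$ paths and uniformly bounded one-point densities, almost surely has no zero. Thus the system almost surely has no solution in that neighbourhood. Countably many such neighbourhoods cover the regular points. By (i), $(\wh U,\wh P)$ is almost surely a regular point for one of the divisors $U_1$. Hence it does not solve (\ref{system}).

\smallskip
(iv) Fix a nonzero $\psi^*\in\mathcal M$ and $t>0$, and let $\tilde Z=Z+\mu+t\psi^*$. The event $|\tilde Z|_*\le1$ has positive probability, since $Z$ has full support in $\mathbb H$. On this event,
\[
0\ge\Lambda(\wh\psi)-\Lambda(t\psi^*)=2\ip{\tilde Z}{\wh\psi-t\psi^*}+\|\wh\psi-t\psi^*\|^2 .
\]
With (\ref{norms}), this gives $|\wh\psi-t\psi^*|_s\le c$, and so $|\mathcal L|_*\le c$. Taking $\tilde w=w$ in the definition of $\sigma$, we obtain
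\[
\sqrt{\sigma(w)}\ge\|\beta_w\|-c\|D\|\ge c^{-1}\|D\|\,(t\|\psi^*\|-c)-c\|P\|-c\|D\| .
\]
The right side tends to infinity with $t$.
\end{proof}

\begin{lem}\label{lem:qmle}
In the setting of Lemma \ref{lem:structure}, let $T$ be a nonrandom segment of length $m$.
\begin{enumerate}
\item[(i)] $\big(Z^T,\wh\theta(T),\sqrt m\,\phi_{\wh\theta(T)}\big)\Rightarrow\big(Z,\ \theta_0+h_{\wh U-U_0},\ \mu+\wh\psi\big)$.
\item[(ii)] Let $h_n$ be random vectors with $(Z^T,h_n,\sqrt mS_nh_n)\Rightarrow(Z,h,N)$. Then $(h,N)=\iota(w)$ for a random $w$ and, jointly, $m\,h_n'\wh\Omega(T)h_n\Rightarrow\sigma(w)$. If $(h,N)$ is independent of $Z$, then $\sigma(w)>0$ almost surely on $\{h\ne0\}$.
\item[(iii)] Uniformly in $h\in\R^d$, $\ h'\wh\Omega(T)h\le O_P(1)\,(\|h\|^2/m+\|S_nh\|^2)$.
\end{enumerate}
\end{lem}

The limits in (i) and the form $\sigma$ are measurable functions of $Z$. By tightness, these convergences therefore hold jointly over the segments of Lemma \ref{lem:basic}(iv).

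\begin{proof}
Define a linear map $V_n$ by requiring $(V_nw,\sqrt mS_nV_nw)$ to be the orthogonal projection of $\iota(w)$ on $\cG_n$. This projection tends to $\iota(w)$, and $V_n$ is bijective for large $n$.

\smallskip
(i) Suppose that $(\theta-\theta_n,\sqrt mS_n(\theta-\theta_n))\to\iota(D,P)$ along a sequence of points $\theta\in\Theta$, and put $U=U_0+D$. Then $A_\theta\to UA_0/U_0$ and $B_\theta\to UB_0/U_0$. Hence $U\in\cU$ and
\begin{equation}\label{philim}
\sqrt m\,\phi_\theta\to\frac{Dg+U_0P}{HU_0U}=\mu+\frac{P-g}{HU}.
\end{equation}
Conversely, if the roots of $U$ have modulus less than $r$, then $\theta_n+V_n(D,P)\in\Theta$ for large $n$. So $\mu+\psi$ is such a limit for all $\psi$ in a dense subset of $\mathcal M$.

When $\sqrt m\phi_\theta=O_P(1)$, the contrast (\ref{contrast}) equals $2\ip{Z^T}{\sqrt m\phi_\theta}+\|\sqrt m\phi_\theta\|^2+o_P(1)$. By Lemma \ref{lem:basic}, the triple $(Z^T,\wh\theta(T)-\theta_n,\sqrt mS_n(\wh\theta(T)-\theta_n))$ is tight. In any weak limit, its last two components lie in $\cG$ and define, through (\ref{philim}), a polynomial $U\in\cU$ and an element of $E_U$. Comparison with countably many of the sequences above, whose limits are dense, shows that this element minimizes $\Lambda$. Lemma \ref{lem:limit}(i) identifies the limit.

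\smallskip
(ii) and (iii). Write $\phi=\phi_{\wh\theta(T)}$, and let $\partial,\tilde\partial$ be the derivatives at $\wh\theta(T)$ in the directions $V_nw,V_n\tilde w$, for fixed $w=(D,P)$ and $\tilde w$. By (\ref{deriv}) and (i),
\[
\sqrt m\,\partial\phi\Rightarrow\frac{Dg+U_0P}{HU_0\wh U}-\kappa_w(\mu+\wh\psi)=\beta_w,\qquad
\sqrt m\,\partial\tilde\partial\phi\Rightarrow-\kappa_w\beta_{\tilde w}-\kappa_{\tilde w}\beta_w .
\]
Differentiating (\ref{contrast}) twice gives
\[
\frac m2(V_nw)'\wh F(T)V_n\tilde w=m\ip{\partial\phi}{\tilde\partial\phi}+\ip{Z^T+\sqrt m\phi}{\sqrt m\,\partial\tilde\partial\phi}+\gamma_T(\partial\phi,\tilde\partial\phi)+\gamma_T(\phi,\partial\tilde\partial\phi).
\]
The last two terms are $O_P(m^{-1/2})$, so the limit is $\mathsf F(w,\tilde w)$. By Lemma \ref{lem:basic}(iii), jointly,
\[
\frac m4(V_nw)'\wh G(T)V_n\tilde w=\frac1m\sum_{t\in T}((1+\phi)\zeta)_t^2\,(\sqrt m\,\partial\phi\,\zeta)_t\,(\sqrt m\,\tilde\partial\phi\,\zeta)_t\Rightarrow\ip{\beta_w}{\beta_{\tilde w}} .
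\]
This limit is almost surely positive definite. Thus $\wh G(T)$ is invertible with probability tending to one, and $mV_n'\wh\Omega(T)V_n$ converges to the matrix of $\sigma$.

Part (iii) follows because $\|V_n^{-1}h\|^2=O(\|h\|^2+m\|S_nh\|^2)$. Part (ii) follows because $V_n^{-1}h_n\Rightarrow w$. Its last assertion is Lemma \ref{lem:limit}(iii), applied conditionally on $w$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

The coefficients of the three estimators in $C_{n,k_1,k_2}$ sum to zero, so each estimator may be centred at $\theta_n$. Write $J=J(\theta_0)$.

\medskip\noindent{\bf Step 1: a uniform expansion when $\sqrt n\rho_n\to\infty$.}
Let $\Delta_T=(\gamma_T(1,e_{\theta_0,i}))_{0\le i<d}$. We claim that
\begin{equation}\label{expansion}
\max_T\big\||T|\,S_n(\wh\theta(T)-\theta_n)+J^{-1}\Delta_T\big\|=o_P(\sqrt n).
\end{equation}
Put $\epsilon_n=(\sqrt n\rho_n)^{-1/2}$. For $|T|\le\epsilon_nn$, both terms are uniformly $o_P(\sqrt n)$ by Lemma \ref{lem:basic}(i)--(ii).

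The following estimates are uniform over $|T|>\epsilon_nn$. With $N=S_n(\wh\theta(T)-\theta_n)$ and $\phi=\phi_{\wh\theta(T)}$, the same lemma gives $|T|\|N\|=O_P(\sqrt n)$. Hence $\|N\|+\|\phi\|=O_P(\epsilon_n\rho_n)$ and $\wh\theta(T)-\theta_n=O_P(\epsilon_n)$. With probability tending to one, all these estimators are interior, and
\[
|T|\ip\phi{\partial_h\phi}+\gamma_T(1+\phi,\partial_h\phi)=0\quad\text{for all }h .
\]
Take $h=S_n^{-1}x^i$, so that $\|h\|\le1/\rho_n$. By (\ref{deriv}), $\partial_h\phi=e_{\theta_0,i}+o_P(1)$ in the norm $|\cdot|_s$. Also $\phi=\sum_iN_i(e_{\theta_0,i}+o_P(1))$. The equations become $|T|JN+\Delta_T=o_P(\sqrt n)$, which proves (\ref{expansion}). Uniformly on $\mathcal T_n$, it follows that
\begin{equation}\label{Cexp}
S_nC_{n,k_1,k_2}=-\frac{J^{-1}}{\sqrt n}\Big(\Delta_{T_{k_1+1,k_2}}-\frac{k_2-k_1}n\Delta_{T_{1,n}}\Big)+o_P(1).
\end{equation}
By Lemma \ref{lem:basic}(i) and (iv), $n^{-1/2}\Delta_{T_{1,[n\tau]}}$ converges to a Brownian motion with covariance $J$.

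\medskip\noindent{\bf Step 2: sufficiency in (i).}
If $\sqrt{u_n}\rho_n\to\infty$, then $\nu=0$ for each of the three segments in $\wh\Sigma(u_n)$. In that case $\sigma(0,P)=\|P/(A_0B_0)\|^2=P'JP$. Lemma \ref{lem:qmle}(ii), with $h_n=(\sqrt mS_n)^{-1}P$, gives $(S_n^{-1})'\wh\Sigma(u_n)S_n^{-1}\to J$ in probability. By (\ref{Cexp}),
\begin{equation}\label{Qexp}
\wh Q_n=\max_{(k_1,k_2)\in\mathcal T_n}\frac1n\Big\|J^{-1/2}\Big(\Delta_{T_{k_1+1,k_2}}-\frac{k_2-k_1}n\Delta_{T_{1,n}}\Big)\Big\|^2+o_P(1)\Rightarrow\cW_d .
\end{equation}

\medskip\noindent{\bf Step 3: the upper bound in (ii).}
By Lemma \ref{lem:basic}(i)--(ii), $\max\|S_nC_{n,k_1,k_2}\|=O_P(1)$. As $\Theta$ is bounded, this gives $\max\|C_{n,k_1,k_2}\|^2=O_P(\min(n,\rho_n^{-2}))$. Lemma \ref{lem:qmle}(iii), applied to the three segments, yields $\wh Q_n=O_P(\lambda_n+1)$.

\medskip
In the remaining steps we use $3\wh\Sigma(u_n)\ge\wh\Omega_1:=\wh\Omega(T_{1,u_n})$. The symbols $Z$, $\iota$ and $\sigma$ refer to this first block.

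\medskip\noindent{\bf Step 4: the lower bound in (ii) when $\sqrt n\rho_n\to\infty$.}
Here $\lambda_n\sim1/(u_n\rho_n^2)$. Let $C_n=C_{n,[n/3],[2n/3]}$. By (\ref{Cexp}), $S_nC_n\Rightarrow Y\sim\mathcal N(0,\frac29J^{-1})$. Since $u_n=o(n)$, Lemma \ref{lem:basic}(iv) shows that $Y$ is independent of $Z$.

Along a subsequence, $\rho_nS_n^{-1}\to M$, a matrix of operator norm one. For $h_n=\rho_nC_n$ we get $(h_n,\sqrt{u_n}S_nh_n)\Rightarrow(MY,0)$, and $MY\ne0$ almost surely. Now
\[
3u_n\rho_n^2\,\wh Q_n\ge u_n\,h_n'\wh\Omega_1h_n ,
\]
and by Lemma \ref{lem:qmle}(ii) the right side has an almost surely positive limit.

\medskip\noindent{\bf Step 5: the lower bound in (ii) when $\sqrt n\rho_n=O(1)$.}
Here $\lambda_n\asymp n/u_n$. It suffices to show that $\PP(u_n\wh Q_n\le\epsilon_nn)\to0$ for every positive sequence $\epsilon_n\to0$. The limit of the QMLE may have atoms, so we use many segments.

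Choose integers $m=o(n)$ with $m\ge v_n$, $m/u_n\to\infty$ and $\epsilon_nn^2/m^2\to0$. Fix an integer $L$, let $l_j=[n/2]+jm$, and define
\[
h_{n,j}=\frac{\sqrt n}m\big(C_{n,l_{j-1},l_j}-C_{n,l_0,l_1}\big),\qquad 1\le j\le L .
\]
We apply Lemma \ref{lem:basic}(iv) and Lemma \ref{lem:qmle}(i) jointly to all the segments involved. The limits of $\wh\theta(T_{1,l_{j-1}})$ and $\wh\theta(T_{l_j+1,n})$ do not depend on $j$. The estimators $\wh\theta(T_{l_{j-1}+1,l_j})$ converge to iid vectors $\theta^{(j)}$, independent of $Z$. These are not almost surely constant, by Lemma \ref{lem:limit}(ii) and $\sqrt m\rho_n\to0$. Moreover $S_nh_{n,j}=O_P(m^{-1/2})$ by Lemma \ref{lem:basic}(i)--(ii). Therefore
\[
(h_{n,j},\sqrt{u_n}S_nh_{n,j})\Rightarrow(\theta^{(j)}-\theta^{(1)},0)=:\iota(w_j).
\]
The triangle inequality and Lemma \ref{lem:qmle}(ii) give
\[
\frac{12\,nu_n}{m^2}\,\wh Q_n\ge\max_{j\le L}u_n\,h_{n,j}'\wh\Omega_1h_{n,j}\Rightarrow\max_{j\le L}\sigma(w_j),
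\]
and the limit is almost surely positive unless all the $\theta^{(j)}$ coincide. Hence
\[
\limsup_n\PP(u_n\wh Q_n\le\epsilon_nn)\le\PP(\theta^{(1)}=\dots=\theta^{(L)}),
\]
which tends to zero as $L\to\infty$. Steps 3--5 prove (ii).

\medskip\noindent{\bf Step 6: necessity in (i).}
Suppose that $\sqrt{u_n}\rho_n\to a<\infty$ along a subsequence. If $a=0$, then $\wh Q_n$ diverges by (ii). If $a>0$, then $\sqrt n\rho_n\to\infty$, and we take $C_n,Y,M$ as in Step 4. For $h_n=C_n/\sqrt{u_n}$,
\[
(h_n,\sqrt{u_n}S_nh_n)\Rightarrow(MY/a,Y)=\iota(w(Y)),
\]
where $w(\cdot)$ is linear and nonrandom. Thus $3\wh Q_n\ge u_nh_n'\wh\Omega_1h_n\Rightarrow\sigma(w(Y))=Y'\Xi Y$, for a nonnegative definite random matrix $\Xi$ independent of $Y$.

Since $M\ne0$, Lemma \ref{lem:limit}(iv) shows that the largest eigenvalue of $\Xi$ has unbounded support. Conditioning on $\Xi$, we get $\E\exp(\epsilon Y'\Xi Y)=\infty$ for every $\epsilon>0$. If $\wh Q_n\Rightarrow\cW_d$, then $3\cW_d$ stochastically dominates $Y'\Xi Y$. This is impossible, because $\cW_d\le4\sup_\tau\|W_d(\tau)\|^2$ has a finite exponential moment. \hfill$\blacksquare$

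\subsection{Proof of Corollary \ref{cor}}

We first note that, under H$_1$,
\begin{equation}\label{mom}
\sup_t\|X_t\|_4\le c .
\end{equation}
This is clear in the first regime. In a later regime with parameter $\theta$, write $X_t=(\pi_\theta^{-1}\varepsilon(\theta))_t$. The variable $\varepsilon_t(\theta)$ equals $\xi_t$ inside the regime, and before it is a filter of earlier regimes. So (\ref{mom}) follows in two steps.

The first assertion of the corollary is Theorem \ref{th1}(ii) with $\lambda_n=n/u_n$. For the second, put $\epsilon_n=\|\theta_2^*-\theta_1^*\|$, and define $\zeta$, $\phi_\theta$ and $\Gamma_T$ with $\theta_1^*$ in place of $\theta_n$. By (\ref{mom}), $\|\zeta_t-\xi_t\|_4\le c(s^{\max(t,0)}+\epsilon_n)$. The proof of Lemma \ref{lem:basic} then gives its parts (ii) and (iii) unchanged, together with
\[
\E\Gamma_T\le c(\sqrt{|T|}+|T|\epsilon_n),\qquad\E\max_T\Gamma_T\le c(\sqrt n+n\epsilon_n).
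\]
As $S=S_{\theta_1^*}$ is fixed and invertible, $\max\|C_{n,k_1,k_2}\|=O_P(1+\sqrt n\epsilon_n)$, and the three estimators in $\wh\Sigma(u_n)$ tend to $\theta_1^*$. By (\ref{contrast}), (\ref{deriv}) and Lemma \ref{lem:basic}(iii), the corresponding matrices $\wh F/2$ and $\wh G/4$ tend to $S'J(\theta_1^*)S$, which is positive definite. Hence $\wh Q_n=O_P(1+n\epsilon_n^2)=o_P(n/u_n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

For $\theta,\tilde\theta\in\Theta$, put $\phi=\pi_\theta/\pi_{\tilde\theta}-1$ and
\[
y(\theta,\tilde\theta)=\big(\ip{1+\phi}{e_{\theta,i}(1+\phi)}\big)_{0\le i<d}=\big(\ip\phi{e_{\theta,i}(1+\phi)}\big)_{0\le i<d}.
\]
If $\gamma_T$ is built from $\zeta=\wh\varepsilon(\tilde\theta)$, then
\begin{equation}\label{etasum}
\sum_{t\in T}\eta_t(\theta)=|T|\,y(\theta,\tilde\theta)+\big(\gamma_T(1+\phi,e_{\theta,i}(1+\phi))\big)_{0\le i<d}.
\end{equation}
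The next lemma rests on a quantitative form of the theorem of \AA str\"om and S\"oderstr\"om (1974) that the limiting ARMA likelihood has no spurious stationary point.

\begin{lem}\label{lem:drift}
There is $c_0>0$ with the following property. For all $\theta,\theta_1^*,\theta_2^*\in\Theta$ and $\ell\in[0,1]$, the vectors $y_l=y(\theta,\theta_l^*)$ satisfy
\[
\|(1-\ell)y_1+\ell y_2\|\ge c_0\qquad\text{or}\qquad\|y_2-y_1\|\ge c_0\,\delta(\theta_1^*,\theta_2^*).
\]
\end{lem}

\begin{proof}
Call a polynomial stable if it is monic with roots of modulus at most $r$. Let $Q,\tilde Q$ be stable of degree $d$, and let $\Phi$ be a ratio of two stable polynomials of equal degree, at most $d$. We claim that the bilinear form
\begin{equation}\label{form}
(N,P)\mapsto\ip{N/Q}{\Phi P/\tilde Q}
\end{equation}
on $\cP_d\times\cP_d$ is nondegenerate. Suppose that $\chi=\Phi P/\tilde Q$ is orthogonal to every $N/Q$, and put
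\[
\check\chi(z)=\sum_{j\ge1}\chi_jz^{j-1}=z^{d-1}P(1/z)\cdot\frac{\Phi(1/z)}{z^d\tilde Q(1/z)} .
\]
The bilinear pairing of $\chi$ with $(x-z)^{-l-1}$ is $\check\chi^{(l)}(z)/l!$. So $\check\chi$ vanishes at the $d$ roots of $Q$, counted with multiplicity. Its second factor has no zero in the unit disc, and its first factor is a polynomial of degree less than $d$. Hence $P=0$. By compactness, the singular values of (\ref{form}) are bounded below uniformly.

Write $A_l,B_l$ for the polynomials of $\theta_l^*$, and $\phi_l=\pi_\theta/\pi_{\theta_l^*}-1=(A_\theta B_l-A_lB_\theta)/(A_lB_\theta)$. The claim with $Q=A_lB_\theta$, $\tilde Q=A_\theta B_\theta$ and $\Phi=1+\phi_l$ gives $\|\phi_l\|\le c\|y_l\|$. Next,
\[
\phi_2-\phi_1=\frac{A_\theta}{A_2}\cdot\frac{A_1B_2-A_2B_1}{A_1B_\theta},
\]
\[
y_2-y_1=\big(\ip{e_{\theta,i}}{\phi_2-\phi_1}\big)_{0\le i<d}+O\big((\|\phi_1\|+\|\phi_2\|)\,\|\phi_2-\phi_1\|\big).
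\]
The claim with $Q=A_\theta B_\theta$, $\tilde Q=A_1B_\theta$ and $\Phi=A_\theta/A_2$ therefore gives
\[
\|y_2-y_1\|\ge\{c^{-1}-c(\|y_1\|+\|y_2\|)\}\,\delta(\theta_1^*,\theta_2^*).
\]
This proves the lemma when $\|y_1\|+\|y_2\|$ is below a small constant. Otherwise, use $\|y_l\|\le\|(1-\ell)y_1+\ell y_2\|+\|y_2-y_1\|$ and the boundedness of $\delta$.
\end{proof}

Write $\wh\theta=\wh\theta(T_{1,n})$.

\medskip\noindent{\bf Proof of (i).}
By Lemma \ref{lem:basic}, $\phi_{\wh\theta}=O_P(n^{-1/2})$ and $\wh J=J(\wh\theta)+o_P(1)$. Formula (\ref{etasum}) with $\tilde\theta=\theta_n$ gives $\bar\eta=O_P(n^{-1/2})$, so the second term of (\ref{Rn}) is $o_P(1)$. Centring removes the term $|T|y$ from (\ref{etasum}). Thus, uniformly in $k$,
\[
\frac1{\sqrt n}\sum_{t=1}^k(\wh\eta_t-\bar\eta)=\Big(\sum_{j\ge1}(e_{\wh\theta,i})_j\,\mathbb B_{n,j}(k/n)\Big)_{0\le i<d}+o_P(1),
\]
where $\mathbb B_{n,j}(k/n)=n^{-1/2}\{\gamma_{T_{1,k}}(1,x^{-j})-\frac kn\gamma_{T_{1,n}}(1,x^{-j})\}$. Lemma \ref{lem:basic}(i) controls the tail of the series uniformly.

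By Lemma \ref{lem:basic}(iv), the $\mathbb B_{n,j}$ converge to the bridges of independent Brownian motions, and $Z^{T_{1,n}}$ converges to their endpoints. By Lemma \ref{lem:qmle}(i), $\wh\theta$ converges jointly to a possibly random $\theta_\infty$, which is a function of these endpoints. It is therefore independent of the bridges; the same independence is used by Magnusson and Mavroeidis (2014). Given $\theta_\infty$, the limit of the displayed process is a Brownian bridge with covariance $J(\theta_\infty)$. Since $\wh J\Rightarrow J(\theta_\infty)$ jointly, $\wh R_n\Rightarrow\cW_d$.

If $\sqrt{u_n}\rho_n\to\infty$, then $\wh\theta\to\theta_0$ in probability, and $\wh R_n$ has the expansion (\ref{Qexp}). Hence $\wh R_n-\wh Q_n=o_P(1)$.

\medskip\noindent{\bf Proof of (ii).}
Let $T$ be one of the three regimes, with parameter $\theta_l^*$, and take $\zeta=\wh\varepsilon(\theta_l^*)$. By (\ref{mom}), $\|\zeta_t-\xi_t\|_4$ is at most $cs^t$ on $T$ and at most $c$ before $T$. The proof of Lemma \ref{lem:basic}(i) gives $\Gamma_T=O_P(\sqrt n)$. Put $\ell=(t_2^*-t_1^*)/n$ and $y_l=y(\wh\theta,\theta_l^*)$. Applying (\ref{etasum}) on each regime, we get
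\[
\bar\eta=(1-\ell)y_1+\ell y_2+O_P(n^{-1/2}),\qquad
\frac1{\sqrt n}\sum_{t=t_1^*+1}^{t_2^*}(\wh\eta_t-\bar\eta)=\sqrt n\,\ell(1-\ell)(y_2-y_1)+O_P(1).
\]
By (\ref{mom}), $\wh J=O_P(1)$. By Assumption {\bf B}, $(t_1^*,t_2^*)\in\mathcal T_n$ for large $n$ and $\ell(1-\ell)$ is bounded below. Lemma \ref{lem:drift} shows that the larger of the two terms in (\ref{Rn}) tends to infinity in probability.

\medskip\noindent{\bf Proof of (iii).}
The two laws of $(X_t)_{t\le n}$ agree up to time $t_1^*$, and their Gaussian transition densities differ only on $T_{t_1^*+1,t_2^*}$. By (\ref{norms}) and (\ref{mom}), the Kullback--Leibler divergence of the law under H$_1$ from the law under H$_0$ is
\[
\frac12\sum_{t=t_1^*+1}^{t_2^*}\E\big((\pi_{\theta_1^*}-\pi_{\theta_2^*})X\big)_t^2\le c\,n\,\delta(\theta_1^*,\theta_2^*)^2\to0 .
\]
Pinsker's inequality completes the proof. \hfill$\blacksquare$

\end{document}
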